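# The optimal generalization error of unsupervised Hebbian nets across the spectral transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hebbian matrix of unlabelled noisy copies of hidden archetypes has a spectrum that splits in two once the dataset is informative enough, and this splitting has been proposed as the condition for generalization. We ask how small the retrieval error can be made when the couplings may be any function of that matrix, and what happens to this optimum at the transition. We prove an explicit lower bound, valid for every spectral filter, and exhibit a filter whose attractors attain it up to a factor $1+o(1)$ in the small-error regime. For large datasets near the transition, the logarithm of the optimal error is proportional to the free Fisher information of the spectrum, that is, to the integral of the cubed density. The resulting exponent crosses the transition with two continuous derivatives, and the splitting shows only as a logarithmic divergence of the third. Accurate generalization therefore persists in the single-bulk phase.

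## Introduction

An associative network learns from examples when it turns corrupted data into attractors close to patterns that it was never shown. Hebb's rule achieves this if the examples are many and the underlying archetypes are few [2,3]. At higher load the Hebbian matrix is usually processed further, for instance by dreaming [4,5] or by an early-stopped gradient descent [6]. These prescriptions preserve the eigenvectors of the matrix and act on its eigenvalues. They are all instances of one operation, a *spectral filter*.

Recently, Agliari, Duarte Mourão, Fachechi and Vivo [1] computed the limiting spectrum of the unsupervised Hebbian matrix and located its transition from one bulk to two. They proposed the two-bulk structure as a necessary condition for generalization, and gave numerical evidence that a tuned dreaming time makes it sufficient. Other analyses also treat one rule at a time, through a Gaussian approximation of the first update [7] or through random-duality estimates of the capacity [8]. When retrieval fails, such analyses cannot tell whether the rule or the spectrum is responsible.

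Here we optimize over all filters at once, so that the answer depends on the dataset alone. We find the optimal filter and its error, and control the dynamics at all times and from all nearby initial states. We then follow the optimum through the transition, where it is governed by the cubic integral of the density and changes continuously. The proofs hold for the binary dataset itself and are given in the Supplementary Material (SM).

## Spectral learning rules

We adopt the dataset of [1]. The archetypes $\xi^1,\dots,\xi^K$ are independent and uniform on $\{-1,+1\}^N$, with $K/N\to\alpha>0$. Each has $M\ge2$ examples $\tilde\xi^\mu_{a,i}=\xi^\mu_i\chi^\mu_{a,i}$, where the $\chi^\mu_{a,i}$ are independent signs of mean $r\in(0,1)$. The Hebbian matrix, diagonal included, is
$$J=YY^T,\qquad Y_{i,(\mu,a)}=\tilde\xi^\mu_{a,i}/\sqrt{NM}.$$
"With high probability" (w.h.p.) refers to $N\to\infty$ with everything else fixed. Limits in $M$ or $r$ are taken afterwards.

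Set $\mu_1=(1-r^2)/M$, $\mu_2=r^2+\mu_1$, $\alpha_1=\alpha(M-1)$ and $\alpha_2=\alpha$. The spectrum of $J$ lies w.h.p. in $[0,R]$, where $R=1+(1+\sqrt\alpha)^2$, and its empirical law converges to a measure $\rho$. If $m(z)=\int(x-z)^{-1}d\rho(x)$, then $\kappa=1/m$ solves
$$-z=\kappa-\sum_{k=1,2}\frac{\alpha_k\mu_k\kappa}{\mu_k+\kappa},\tag{1}$$
which is the cubic equation of [1]. For real $x$, we write $\kappa(x)$ for the boundary value from above. With
$$\zeta=\mu_1/r^2,\qquad A=\alpha(1+\zeta)^2,\qquad B=\alpha(M-1)\zeta^2,$$
the condition for two bulks [1,9] becomes
$$A^{1/3}+B^{1/3}<1.\tag{2}$$

A *filter* is a continuous real function $f$ that does not depend on $N$ and is not constant on the support of $\rho$. It may depend on $(\alpha,r,M)$. Writing $F^\circ$ for a matrix $F$ with its diagonal set to zero, we consider the network
$$J^f=f(J)^\circ,\qquad \sigma^{(n+1)}=\operatorname{sgn}\big(J^f\sigma^{(n)}\big),\tag{3}$$
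with ties broken arbitrarily. Hebb's rule is $f(x)=x$, and dreaming for a time $t$ is $f(x)=(1+t)x/(1+tx)$.

Let $d(\sigma)$ be the fraction of sites where $\sigma$ differs from $\xi:=\xi^1$. The *generalization error* $\varepsilon(f)$ is the infimum of the radii $\delta$ for which, w.h.p., the dynamics maps the ball $\{d\le\delta\}$ into itself. Our object is
$$\varepsilon^*=\inf_f\varepsilon(f).$$
By symmetry, whatever holds w.h.p. for $\xi^1$ holds w.h.p. for all but $o(K)$ archetypes.

## Spectral theory of the optimal error

Define
$$g(x)=\frac{|\kappa(x)+\mu_2|^2}{|\kappa(x)+\mu_1|^2+r^2\mu_1},\qquad S=\int g\,d\rho-1,\qquad v=\frac{r^2}{S}-\mu_1.\tag{4}$$
Both $S$ and $v$ are positive. Let $\bar\chi$ be the average of $M$ independent signs of mean $r$, let $Z$ be an independent standard Gaussian, and put
$$\varepsilon_0=\mathbb P\big(\bar\chi+\sqrt v\,Z\le0\big).\tag{5}$$
This is the error of a majority vote among the examples of one class, disturbed by noise of variance $v$. Finally, let $L=\alpha+\alpha^{-1}+M/[r^2(1-r^2)]$, and let $[f]$ be the supremum of $|f(x)-f(y)|/|x-y|^{1/3}$ over $[0,R]$.

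**Main result.** *There is an absolute constant $C$ such that the following holds for all $\alpha>0$, $M\ge2$ and $r\in(0,1)$.*

*(i) Every filter has $\varepsilon(f)\ge\varepsilon_0$.*

*Assume further that $\varepsilon_0\le L^{-C}$, and set $\varepsilon_\pm=\varepsilon_0(1\pm\varepsilon_0^{1/100})$.*

*(ii) The filter $f=-g$ has $\varepsilon(f)\le\varepsilon_+$, so that $\varepsilon_0\le\varepsilon^*\le\varepsilon_+$. For this filter, w.h.p., every trajectory with $d(\sigma^{(0)})\le L^{-C}$ satisfies*
$$\varepsilon_-\le d(\sigma^{(n)})\le\varepsilon_+\qquad\text{for all }n\ge C\log(1/\varepsilon_0).$$

*(iii) If $f$ is any filter with $[f]\le\varepsilon_0^{-1/48}\sqrt{\operatorname{Var}_\rho f}$, then w.h.p. no trajectory has $d<\varepsilon_-$ at two consecutive times.*

Part (iii) shows that the bound does not hinge on our definition of the error: no filter of that regularity has a fixed point at distance less than $\varepsilon_-$ from the archetype.

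The mechanism is as follows. Let $\nu$ be the limiting spectral measure of $J$ in the direction of $\xi$. Since the diagonal is removed, the signal produced by a filter is the difference between its averages under $\nu$ and under $\rho$. We show that $g=d\rho/d\nu$. The best signal-to-noise ratio is then $S$, the chi-square divergence of $\rho$ from $\nu$.

## Application to the spectral transition

For $\alpha M>1$ the law $\rho$ has a bounded density. Its free Fisher information [10], in our normalization, is
$$\Phi=\frac{4\pi^2}{3}\int\rho(x)^3\,dx.$$
We also introduce the effective sample size $M_e=Mr^4/(1-r^2)^2$. At fixed $r$ and large $M$, condition (2) places the transition at $\alpha=1-(3+o(1))M_e^{-1/3}$.

**Theorem 1.** *(a) If $\alpha M>1$, then $v\ge1/(\mu_2\Phi)$. If $\alpha$ is fixed, $r\to0$ and $Mr^2\to\infty$, then $1+S\sim1+r^4\Phi$.*

*(b) Fix $r\in(0,1)$ and $s\in\mathbb R$. Let $\alpha=1-sM_e^{-1/3}$ and $M\to\infty$, so that there is one bulk for $s<3$ and there are two for $s>3$. Then $\varepsilon^*\sim\varepsilon_0$ and*
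$$-\log\varepsilon^*\sim\frac{2\pi^2}{3}\,r^4\!\int\rho^3\,dx\sim\frac12\,\phi(s)\,M_e^{1/3},\tag{6}$$
*where*
$$\phi(s)=\frac1{6\pi}\int_0^\infty\big[4-p(p-s)^2\big]_+^{3/2}\,(1-sp^2+2p^3)\,\frac{dp}{\sqrt p}>0.\tag{7}$$

*(c) In a neighbourhood of $s=3$, the function*
$$\phi(s)-\frac{(s-3)^3\log|s-3|}{3\sqrt3\,\pi}$$
*is three times continuously differentiable.*

The splitting is therefore not necessary for generalization. With as many archetypes as neurons the spectrum never splits. Yet $\phi(0)=\frac{2^{4/3}}{3\pi}\mathrm B(\frac16,\frac52)\approx1.315$, with $\mathrm B$ the beta function, and so
$$\varepsilon^*=\exp\big[-(0.657\ldots+o(1))\,M_e^{1/3}\big]\qquad(\alpha=1).$$

Nor does the splitting guarantee a small error. Let $r\to0$ with $B$ tending to a value just below $1$, and fix $\alpha$ so small that (2) holds. A majority vote within each class is then asymptotically perfect, while every filter has error above $0.15$ (see the SM).

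The basin provided by the main result may be too small to contain the examples. The next statement shows that necessity also fails for the dreaming rule started from an example.

**Proposition 1.** *Fix $\alpha\in(0,1]$ and an odd $M\ge3$. Let $r\to1$, and use the dreaming filter with $t=\log^4\frac1{1-r}$. W.h.p., a trajectory started from a stored or a fresh example of $\xi$ satisfies $d(\sigma^{(n)})=(1+o(1))\,\mathbb P(\bar\chi<0)$ for all large $n$.*

This is the error of the majority vote, which is the best possible even for a learner who knows the labels. At $\alpha=1$ it is reached with a single bulk.

## Designing the optimal coupling

The main result gives a recipe with no parameter to tune. One diagonalizes $J$, replaces each eigenvalue $x$ by $-g(x)$, and deletes the diagonal of the resulting matrix. Where the density is positive, $g(x)$ is obtained from either non-real root of the cubic (1).

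At a fixed load below one, large datasets lie deep in the two-bulk phase. There the optimal filter approaches a two-level function, and its error decays exponentially.

**Proposition 2.** *For fixed $\alpha,r\in(0,1)$,*
$$\lim_{M\to\infty}-\frac{\log\varepsilon^*}{M}=\max_{h\ge0}\Big\{-\log(\cosh h-r\sinh h)-\frac{Vh^2}2\Big\},\qquad V=\frac{\alpha(1-r^2)(1-\alpha r^2)}{r^2(1-\alpha)^2}.$$

As $\alpha\to0$ the rate tends to $-\frac12\log(1-r^2)$, that of the majority vote. It vanishes as $\alpha\to1$, where the stretched exponential (6) takes over.

## Conclusions and outlook

Optimal functions of a random matrix are familiar in statistical inference. The closest result is that of Dudeja, Liu and Ma [11], who found the best matrix denoiser for message passing with one spike in rotationally invariant noise. Our $g$ has the same rational form as their denoiser, and our one-step optimization is the counterpart of theirs. Their state evolution covers finitely many Lipschitz iterations, and does not give the attractors of (3) on binary correlated data. The overlap formula behind $g$ is of the type found by Ledoit and Péché [12]. Confining the Hebbian dynamics by a uniform estimate over small sets of errors goes back to Komlós and Paturi [13]. The cubic integral appears in the matrix denoising error of Pourkamali, Barbier and Macris [14], who reported numerical evidence for a singularity of the form in Theorem 1(c) in a different model.

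We have determined the best error that a spectral rule can reach on the dataset of [1] in the small-error regime, and its behaviour at the spectral transition. The spectrum does predict generalization, as [1] proposed, through an integral of the density on which the opening of the gap has only a third-order effect.

Two questions remain open. When $\varepsilon_0$ is not small we have only the lower bound (i), and we have not optimized the constants in (ii) and (iii). We have also not determined which filter gives the widest basins. Basin size matters when the dynamics starts from a strongly corrupted example, as in the simulations of [1].

---

# Supplementary Material

Below, $C$ denotes absolute constants that may change from line to line, and $\|\cdot\|$ is the Euclidean or operator norm.

## Local fields at an archetype

Write $y_i$ for the rows of $Y$ and $Y_\mu$ for its $N\times M$ class blocks. The rows are i.i.d., and each consists of $K$ independent symmetric blocks of norm $N^{-1/2}$. Their covariance is $\Sigma/N$, where
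$$\Sigma=I_K\otimes\Sigma_1,\qquad\Sigma_1=\mu_1I_M+r^2\mathbf e\mathbf e^T,\qquad\mathbf e=(1,\dots,1)^T/\sqrt M.$$
Independence of the blocks gives $\operatorname{Var}(y_i^TQy_i)=O(1/N)$ for deterministic $Q$ of bounded norm. For independent rows whose covariance has bounded norm and a convergent spectral law, the vanishing of these variances implies convergence to the generalized Marchenko–Pastur law [15]. In our case this is (1). For $\operatorname{Im}z>0$, that equation has exactly one solution with $\operatorname{Im}(1/\kappa)>0$ [16].

The matrix $J$ is the average of $M$ ordinary Hebbian matrices, each with norm tending to $(1+\sqrt\alpha)^2$. Hence $\|J\|\le R$ w.h.p.

We denote by $D$ the denominator of $g$. Expanding the squares gives
$$\mu_1|\kappa+\mu_2|^2+r^2|\kappa|^2=\mu_2D.\tag{S1}$$

**Lemma 1.** *The function $\kappa$ extends continuously to $\operatorname{Im}z\ge0$, with $|\kappa|\le CR$ on $[0,R]$. Moreover $0<g\le\mu_2/\mu_1$ and $[g]\le L^C$.*

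*Proof.* By (1), $\kappa(z)$ is a root of the monic cubic
$$\Pi_z(\kappa)=(\kappa+z)(\kappa+\mu_1)(\kappa+\mu_2)-\kappa\big[\alpha_1\mu_1(\kappa+\mu_2)+\alpha_2\mu_2(\kappa+\mu_1)\big].$$
On an upper half-disc of radius $R'\ge R$ the coefficients, and hence the roots, are bounded by $CR'$. If $z''$ lies on a segment $[z,z']$ in this half-disc, then $|\Pi_z(\kappa(z''))|\le CR'^2|z-z'|=:b^3$. The connected image of the segment thus lies in the three discs of radius $b$ around the roots of $\Pi_z$. It follows that $|\kappa(z)-\kappa(z')|\le6b$.

This gives the extension and, since $D\ge r^2\mu_1\ge1/L$, the bound on $[g]$. The upper bound on $g$ follows from (S1). Finally, $g>0$ because $\Pi_z(-\mu_2)\ne0$. ∎

**Lemma 2.** *The spectral measure of $J$ in the direction $\xi/\sqrt N$ converges weakly, in probability, to a law $\nu$ with*
$$m_\nu(z):=\int\frac{d\nu(x)}{x-z}=\frac{\kappa+\mu_1}{\kappa(\kappa+\mu_2)},\qquad d\rho=g\,d\nu.\tag{S2}$$
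*Consequently $S=\operatorname{Var}_\nu g$. Both $S$ and $v$ lie in $[L^{-C},L^C]$.*

*Proof.* Fix $\lambda>0$ and write $\kappa=\kappa(-\lambda)$ and $G=(J+\lambda)^{-1}$. Let $G^{[\mu]}$ be the same resolvent without class $\mu$. The rows of $(\xi/\sqrt N,Y_1)$ are centred, i.i.d. and independent of $G^{[1]}$, and their entries are $O(N^{-1/2})$. A variance bound therefore gives, in probability,
$$\frac{\xi^TG^{[1]}\xi}N\to\frac1\kappa,\qquad\frac{Y_1^TG^{[1]}\xi}{\sqrt N}\to\frac{r\,\mathbf e}\kappa,\qquad Y_1^TG^{[1]}Y_1\to\frac{\Sigma_1}\kappa.\tag{S3}$$
By the Woodbury identity, $\xi^TG\xi/N\to1/\kappa-r^2/[\kappa(\kappa+\mu_2)]$. The functions $(x+\lambda)^{-1}$ with $\lambda>0$ span a dense subspace of $C[0,R]$. This proves the convergence, and the formula for $m_\nu$ extends to all $z$ by analyticity.

Now $\mu_2m_\nu=\mu_1/\kappa+r^2/(\kappa+\mu_2)$. Taking imaginary parts and using (S1) gives $\operatorname{Im}m=g\operatorname{Im}m_\nu$ in the upper half-plane. Since $g$ is continuous up to the real axis, Stieltjes inversion gives $d\rho=g\,d\nu$.

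Expanding (S2) at infinity gives $r^2=\int x\,d\nu-\int x\,d\rho=-\operatorname{Cov}_\nu(x,g)$. Hence $r^4/R^2\le S\le\mu_2/\mu_1$, which also bounds $v$ from above. For the lower bound on $v$, (S1) gives
$$vS=\int(\mu_2-\mu_1g)\,d\rho=r^2\int\frac{|\kappa|^2}{D}\,d\rho.$$
By (1), either $|\kappa(x)|\ge\mu_1/2$ or $|\kappa(x)|\ge|x|/(1+2\alpha M)$. Since $\rho$ has mean $\alpha$, it gives mass at least $\alpha/(2R)$ to $[\alpha/2,R]$. As $D\le CR^2$ there, we get $v\ge L^{-C}$. ∎

**Lemma 3.** *For every filter $f$, the empirical law of the stabilities $\Delta_i=\xi_i(J^f\xi)_i$ converges weakly, in probability, to the law of $\theta_f\bar\chi+\tau_fZ$, where*
$$\theta_f=\frac1r\Big(\int f\,d\nu-\int f\,d\rho\Big),\qquad\tau_f^2=\operatorname{Var}_\nu f-\mu_1\theta_f^2.$$

*Proof.* Since $\|F^\circ\|\le2\|F\|$, a uniformly small change of $f$ changes the $\Delta_i$ little in mean square. By density we may therefore take $f(x)=\sum_kc_k(x+\lambda_k)^{-1}$, a finite sum with $\lambda_k>0$. We use the leave-one-out method of high-dimensional regression [17].

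*Removing a neuron.* A superscript in parentheses denotes deletion of the listed rows. For each $\lambda=\lambda_k$, set
$$\beta=Y^TG\xi/\sqrt N,\qquad Q=\lambda(Y^TY+\lambda)^{-1},$$
so that $\|\beta\|\le\lambda^{-1/2}$ and $\|Q\|\le1$. Schur's formulas give
$$1/G_{ii}=\lambda+y_i^TQ^{(i)}y_i,\qquad(G^\circ\xi)_i=-G_{ii}\sqrt N\,y_i^T\beta^{(i)}.\tag{S4}$$
The quadratic form concentrates, and $Q-Q^{(i)}$ has rank one. Thus $1/G_{ii}-\lambda-\operatorname{Tr}(\Sigma Q)/N\to0$ in $L^2$, uniformly in $i$. Since the average of the $G_{ii}$ tends to $1/\kappa$, we obtain, in probability,
$$G_{ii}\to1/\kappa,\qquad\lambda+\operatorname{Tr}(\Sigma Q)/N\to\kappa.\tag{S5}$$
By (S4) and Hoeffding's inequality, all moments of $\Delta_i$ are bounded. Moreover,
$$\beta-\beta^{(i)}=(Y^TY+\lambda)^{-1}y_i\big(\xi_i/\sqrt N-y_i^T\beta^{(i)}\big)$$
tends to zero in norm, in probability. Hence, for $i=1,2$,
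$$\Delta_i=\sqrt N\,\xi_i\,y_i^Tw^{(1,2)}+o_{\mathbb P}(1),\qquad w=-\sum_kc_k\,\frac{\beta(\lambda_k)}{\kappa(-\lambda_k)}.$$

*Removing a class.* The block of $\beta$ belonging to class $\mu$ is
$$\beta_\mu=\big(I+Y_\mu^TG^{[\mu]}Y_\mu\big)^{-1}Y_\mu^TG^{[\mu]}\xi/\sqrt N.$$
By (S3), $\beta_1\to r\mathbf e/(\kappa+\mu_2)$, and so $w_1\to\theta_f\mathbf e$ by (S2). For $\mu\ge2$, each column of $\sqrt{NM}\,Y_\mu$ is a uniform sign vector independent of $G^{[\mu]}\xi$. Therefore $\mathbb E\|\beta_\mu\|^4=O(N^{-2})$, and $\max_{\mu\ge2}\|w_\mu\|\to0$ in probability. The same holds for $w^{(1,2)}$.

*The limit law.* Condition on the data at all sites other than $1$ and $2$. Class $1$ contributes $\theta_f\bar\chi+o_{\mathbb P}(1)$ to $\Delta_i$. The other classes contribute independent symmetric terms that are uniformly small. Their total variance is, up to $o_{\mathbb P}(1)$, the bounded quantity $\tau_N^2=\sum_{\mu\ge2}w_\mu^T\Sigma_1w_\mu$.

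By Lindeberg's theorem, $\Delta_1$ and $\Delta_2$ are asymptotically conditionally independent copies of $\theta_f\bar\chi+\tau_NZ$. The sites are exchangeable and $\tau_N$ is symmetric in them. Expanding the square therefore gives
$$\frac1N\sum_i\psi(\Delta_i)-\mathbb E_{\bar\chi,Z}\,\psi(\theta_f\bar\chi+\tau_NZ)\to0\quad\text{in }L^2$$
for bounded Lipschitz $\psi$. By the moment bounds this also holds for $\psi(x)=x^2$.

On the other hand, (S5) and Lemma 2 give $N^{-1}\sum_i\Delta_i^2\to\operatorname{Var}_\nu f+r^2\theta_f^2$. Since $\mathbb E\bar\chi^2=\mu_2$, it follows that $\tau_N\to\tau_f$. ∎

*Proof of the main result, part (i).* By Lemma 2, $r\theta_f=-\operatorname{Cov}_\nu(f,g)$. The Cauchy–Schwarz inequality gives $r^2\theta_f^2\le S(\tau_f^2+\mu_1\theta_f^2)$. Consequently
$$\tau_f^2\ge v\,\theta_f^2,\qquad\tau_f^2\ge\frac v{v+\mu_1}\operatorname{Var}_\nu f>0.\tag{S6}$$
Equality holds for $f=-rg/S$, which has $\theta_f=1$ and $\tau_f^2=v$.

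By Lemma 3, one update from $\xi$ produces a fraction of errors tending to $\mathbb P(\theta_f\bar\chi+\tau_fZ\le0)$. For $x>0$ we have $\mathbb P(\bar\chi=x)\ge\mathbb P(\bar\chi=-x)$. Pairing $x$ with $-x$ shows that $\mathbb P(\bar\chi+\tau Z\le0)$ increases with $\tau>0$ and is at most $1/2$. The limiting fraction is thus at least $\varepsilon_0$ if $\theta_f>0$, and at least $1/2\ge\varepsilon_0$ otherwise. No ball of smaller radius can be invariant. ∎

## From one update to all times

The errors present at later times depend on the dataset, so we need a bound that holds for all small sets of sites simultaneously. For $\delta\in(0,1]$, let $\omega_\delta=C\sqrt{R\,\delta\log(e/\delta)}$ with $C$ large enough.

**Lemma 4.** *Fix $f$, $\delta$ and $\lambda>0$. W.h.p., for every set $T$ of at most $\delta N$ sites,*
$$\|(J^f)_{TT}\|\le CR^3[f]\,\delta^{1/24}.$$
*If $\omega_\delta\le\kappa/4$, where $\kappa=\kappa(-\lambda)$, then also $\|(G^\circ)_{TT}\|\le4\omega_\delta/\kappa^2$.*

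*Proof.* It suffices to treat $|T|=\lfloor\delta N\rfloor$. Let $Y_T$ be the matrix of the rows in $T$.

*Concentration.* For each $T$, let $0\preceq H_T\preceq I$ be a matrix depending only on the rows outside $T$, and condition on those rows. For a unit vector $x$, the function $\varphi=\|H_T^{1/2}Y_T^Tx\|$ is convex and $1$-Lipschitz in $Y_T$. It satisfies $\mathbb E\varphi^2=\operatorname{Tr}(\Sigma H_T)/N\le R$.

Talagrand's inequality [18] concerns a convex $1$-Lipschitz function of independent vectors, each ranging in a set of diameter $b$. It states that the function deviates from its median by more than $y$ with probability at most $4e^{-y^2/4b^2}$. Here the vectors are the blocks of the rows and $b=2/\sqrt N$. In particular, the median is within $C/\sqrt N$ of $(\mathbb E\varphi^2)^{1/2}$.

Take $y=C\sqrt{\delta\log(e/\delta)}$, and use a union bound over $T$ and over a $1/4$-net of the unit sphere. There are at most $(9e/\delta)^{\delta N}$ pairs. We obtain, w.h.p. and for all $T$,
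$$\big\|Y_TH_TY_T^T-N^{-1}\operatorname{Tr}(\Sigma H_T)\,I\big\|\le\omega_\delta.\tag{S7}$$

*Resolvents.* Schur's formula gives
$$\big((J-z)^{-1}\big)_{TT}=(Y_TQ_TY_T^T-z)^{-1},\qquad Q_T=-z\,(Y_{T^c}^TY_{T^c}-z)^{-1}.$$
Put $c_T=\operatorname{Tr}(\Sigma Q_T)/N$. If $\operatorname{Im}z=\eta>0$, then $\|Q_T\|\le|z|/\eta$ and $\operatorname{Im}c_T\le0$. Apply (S7) to the positive and negative parts of $\operatorname{Re}Q_T$ and $\operatorname{Im}Q_T$, after rescaling. By the resolvent identity, the block above is within $4|z|\omega_\delta/\eta^3$ of the scalar matrix $(c_T-z)^{-1}I$. Its off-diagonal part thus has norm at most $8|z|\omega_\delta/\eta^3$.

If $z=-\lambda$, then $Q\preceq Q_T\preceq I$, and (S5) gives $\lambda+c_T\ge0.9\kappa$ for all $T$, w.h.p. The same argument then proves the second claim.

*General filters.* Subtract $f(0)$ from $f$, and extend it linearly outside $[0,R]$ to a function supported in $[-R,2R]$. Its Poisson smoothing $f_\eta$ satisfies $\|f-f_\eta\|_\infty\le C[f]\eta^{1/3}$ and
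$$f_\eta(J)=\frac1\pi\int f(x)\operatorname{Im}(J-x-i\eta)^{-1}dx.$$
For each $x$, the maximum over $T$ of the off-diagonal norm obeys the bound above w.h.p., and it never exceeds $2/\eta$. By dominated convergence the bound may be integrated, up to an error $o_{\mathbb P}(1)$. Since $\|f\|_1\le3R^{4/3}[f]$, we get
$$\|(J^f)_{TT}\|\le C[f]\big(\eta^{1/3}+R^{7/3}\omega_\delta\,\eta^{-3}\big).$$
The choice $\eta=\delta^{1/8}$ proves the first claim. ∎

Let $p_N(\gamma)$ be the fraction of sites with $\Delta_i\le\gamma$.

**Lemma 5.** *Suppose that $\|(J^f)_{TT}\|\le\omega$ whenever $|T|\le2\delta N$. Let $\gamma>2\omega$ and $q=(2\omega/\gamma)^2$. If $d(\sigma)\le\delta$ and $\sigma'$ is the update of $\sigma$, then*
$$p_N(-\gamma)-q\,d(\sigma)\le d(\sigma')\le p_N(\gamma)+q\,d(\sigma).$$

*Proof.* Let $\mathcal E$ be the set of errors of $\sigma$, which we may assume nonempty. Let $U$ be the set of sites where $|(J^f(\sigma-\xi))_i|\ge\gamma$. If $U'\subseteq U$ and $|U'|\le|\mathcal E|$, the hypothesis applied to $U'\cup\mathcal E$ gives $\gamma^2|U'|\le4\omega^2|\mathcal E|$. Thus $|U'|\le q|\mathcal E|<|\mathcal E|$ for every such $U'$, which forces $|U|\le q|\mathcal E|$. Outside $U$, a site with $\Delta_i>\gamma$ is updated correctly, and a site with $\Delta_i\le-\gamma$ is updated incorrectly. ∎

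We also need to shift a Gaussian threshold. If $W$ is independent of $Z$ and $0<h<1$, a change of measure and Hölder's inequality give
$$\mathbb P(W+Z\le h)=\mathbb E\big[\mathbf 1_{W+Z\le0}\,e^{-hZ-h^2/2}\big]\le e^{h/2}\,\mathbb P(W+Z\le0)^{1-h}.\tag{S8}$$

*Proof of the main result, part (ii).* The dynamics is unchanged by a positive rescaling, so we take $f=-rg/S$. By Lemmas 1, 2 and 4, the hypothesis of Lemma 5 holds w.h.p. with $\omega=\Lambda\sqrt v\,\delta^{1/24}$, where $\Lambda$ is a fixed power of $L$. For $\gamma=h\sqrt v$ we then have $q=4\Lambda^2\delta^{1/12}/h^2$. We apply the lemma at two scales, with the constant of the main result chosen large enough.

First take $h=1/2$ and $\delta_1=(8\Lambda)^{-24}$, so that $q=1/4$. Lemma 3 and (S8) give, w.h.p.,
$$d(\sigma')\le2\sqrt{\varepsilon_0}+d(\sigma)/4\qquad\text{whenever }d(\sigma)\le\delta_1.$$
By assumption $\delta_2:=3\sqrt{\varepsilon_0}\le\delta_1$. Every trajectory starting in $\{d\le\delta_1\}$ therefore enters $\{d\le\delta_2\}$ within $C\log(1/\varepsilon_0)$ steps and stays there.

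Next take $\delta=\delta_2$ and $h=\varepsilon_0^{1/96}$, so that $q\le5\Lambda^2h^2\le h$. By (S8), the limits of $p_N(\pm\gamma)$ lie between $(e^{-h/2}\varepsilon_0)^{1/(1-h)}$ and $e^{h/2}\varepsilon_0^{1-h}$. Hence, w.h.p.,
$$|d(\sigma')-\varepsilon_0|\le Ch\,\varepsilon_0\log(1/\varepsilon_0)+h\,d(\sigma)\qquad\text{whenever }d(\sigma)\le\delta_2.$$
Since $h\log(1/\varepsilon_0)=o(\varepsilon_0^{1/100})$, the ball $\{d\le2\varepsilon_0\}$ is mapped into $\{\varepsilon_-\le d\le\varepsilon_+\}$. It is reached from $\{d\le\delta_2\}$ in a bounded number of steps. ∎

*Proof of the main result, part (iii).* Normalize $\operatorname{Var}_\rho f=1$. Since $g\le\mu_2/\mu_1$, we have $\operatorname{Var}_\nu f\ge\mu_1/\mu_2$, and (S6) gives $\tau_f\ge L^{-C}$.

Take $\delta=\varepsilon_0$, $h=\varepsilon_0^{1/96}$ and $\gamma=h\tau_f$. Lemma 4 gives $\omega\le L^C\varepsilon_0^{1/48}$, so that $q\le L^Ch^2\le h$. By the proof of (i) and by (S8), the limit of $p_N(-\gamma)$ is at least $(e^{-h/2}\varepsilon_0)^{1/(1-h)}$. Lemma 5 now shows that, w.h.p., $d(\sigma)\le\varepsilon_0$ implies $d(\sigma')\ge\varepsilon_-$. ∎

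*Proof of Proposition 1.* Let $\lambda=1/t$, $\kappa=\kappa(-\lambda)\ge\lambda$ and $\ell=\log\frac1{1-r}$. Up to an additive constant and a positive factor, the dreaming filter is
$$f(x)=-\frac{\kappa(\kappa+\mu_2)}{r\,(x+\lambda)}.$$
By (S2), $\theta_f=1$. Equation (1) gives $d\lambda/d\kappa=1-\Gamma$, where $\Gamma=\sum_k\alpha_k\mu_k^2/(\mu_k+\kappa)^2$. Differentiating (S2) in $\lambda$ to compute $\operatorname{Var}_\nu f$, we find
$$\tau_f^2=\frac{\Gamma}{1-\Gamma}\cdot\frac{(\kappa+\mu_1)^2+r^2\mu_1}{r^2}.$$

Since $\alpha\le1$, equation (1) implies $\lambda\ge\kappa^2/(1+\kappa)-(1-r^2)$, so $\kappa=O(t^{-1/2})$. Also $\Gamma\le(1+\kappa)^{-1}+(1-r^2)^2t^2\le1-\kappa/2$ for $r$ near $1$. Therefore $\tau_f^2=O(\kappa)=O(\ell^{-2})$.

Take $\gamma=1/(2M)$ and write $p_*=\mathbb P(\bar\chi<0)\ge2^{-M}e^{-M\ell}$. As $M$ is odd, $|\bar\chi|\ge2\gamma$. The limits of $p_N(\pm\gamma)$ thus differ from $p_*$ by at most $e^{-\gamma^2/2\tau_f^2}=o(p_*)$.

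With $\delta=t^{-3}$ we have $\omega_{2\delta}=o(\kappa)$, so the second part of Lemma 4 allows $\omega=o(1)$ in Lemma 5. Hence $|d(\sigma')-p_*|\le o(1)\,(p_*+d(\sigma))$ whenever $d(\sigma)\le t^{-3}$. Both $p_*$ and the distance of an example from $\xi$ are $O(1-r)=o(t^{-3})$. Iterating the inequality proves the claim. ∎

## Evaluation of the spectral integrals

Assume from now on that $\alpha M>1$. Since $\Pi_x(0)=x\mu_1\mu_2$, the function $\kappa(x)$ can vanish only at $x=0$. For $z<0$, equation (1) gives $\sum_k\alpha_k\mu_k/(\mu_k+\kappa)<1$, which excludes $\kappa(0)=0$. Thus $m$ is continuous up to the real axis, and $\rho$ has the bounded density $\pi^{-1}\operatorname{Im}m$.

Cauchy's theorem gives $\int m^2dx=\int m^3dx=0$. The imaginary parts of these identities yield $\int\operatorname{Re}m\,d\rho=0$ and $\int|m|^2d\rho=\Phi$. Setting $X=|1+\mu_2m|^2$ and using (S1), we obtain
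$$\int X\,d\rho=1+\mu_2^2\Phi,\qquad g=\frac{(1+\zeta)X}{1+\zeta X}.\tag{S9}$$

*A parametrization of the spectrum.* With $u=(\kappa+\mu_1)/r^2$, equation (1) reads
$$\zeta+\frac{\alpha-x}{r^2}=u+\frac A{1+u}+\frac Bu.\tag{S10}$$
In this variable, $X=|1+u|^2/|u-\zeta|^2$ and $g=|1+u|^2/(|u|^2+\zeta)$. Where the density is positive, $u$ is not real, and the imaginary part of (S10) gives
$$\frac A{|1+u|^2}+\frac B{|u|^2}=1.\tag{S11}$$
Let $P=|u|^{-2}$. Solving (S11) for $a=\operatorname{Re}(1/u)$, and substituting into the real part $E$ of (S10), we get
$$2a(P)=\frac{AP}{1-BP}-P-1,\qquad E(P)=\frac A{1-BP}-\frac1P-BP.$$

Conversely, each $P\in(0,1/B)$ with $P>a(P)^2$ defines a root of (S10) with $\operatorname{Im}u<0$ at a real point $x$. This root persists when $x$ is moved slightly into the upper half-plane, so by uniqueness it equals $u(x)$. Such values of $P$ therefore parametrize $\{\rho>0\}$ bijectively, and
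$$\pi r^2\rho(x)=\frac{|u|^2}{|u-\zeta|^2}\sqrt{P-a(P)^2},\qquad|dx|=r^2|E'(P)|\,dP.\tag{S12}$$

*Proof of Theorem 1(a).* In (S9), $g$ is a concave function of $X$. Jensen's inequality gives $1/S-\zeta\ge(1+\zeta)/(\mu_2^2\Phi)$, which is the bound $v\ge1/(\mu_2\Phi)$.

In the stated limit, $\zeta\to0$ and $\zeta/B\to0$. By (S11), $|u|\ge\sqrt B$ on the support, so $\zeta X\to0$ uniformly there. Then (S9) gives $1+S\sim1+r^4\Phi$. ∎

The same bound on $|u|$ gives $r^4\Phi=\int|u-\zeta|^{-2}d\rho\le(1+o(1))/B$ in this limit, while $\bar\chi/r\to1$ in probability. If $B\to B_0>0$, it follows that $\liminf\varepsilon_0\ge\mathbb P(Z>B_0^{-1/2})$. This exceeds $0.15$ for $B_0$ close to $1$, as claimed in the main text.

*Proof of Theorem 1(b).* Put $b=B^{1/3}\sim M_e^{-1/3}$. Then $\zeta=O(b^3)$ and $A=1-s'b$ with $s'\to s$. By (S11), $B/|u|^2\le|1-A|+2|u|$. Hence $|u|\ge c_sb$ on the support, for some $c_s>0$. It follows that $\zeta X\to0$ and $\zeta/|u|\to0$ uniformly, and that $p=b^2P$ stays bounded. In this variable,
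$$P-a^2=b^{-2}\Big[p-\frac14\Big(\frac{p(p-s')}{1-bp}-b\Big)^2\Big],\qquad E'=b^4\Big[\frac1{p^2}+\frac{2p-s'-bp^2}{(1-bp)^2}\Big].$$
Insert (S12) into the definition of $\Phi$. The rescaled integrand is $O(p^{-1/2})$, and dominated convergence gives
$$b\,r^4\Phi\to\frac4{3\pi}\int_0^\infty\Big[p-\frac{p^2(p-s)^2}4\Big]_+^{3/2}\,\big|p^{-2}+2p-s\big|\,dp.$$
Where $p(p-s)^2\le4$, we have $1-sp^2+2p^3\ge(1-p^{3/2})^2$. The absolute value can thus be dropped, and the limit is $\phi(s)>0$. By (S9), $S\sim r^4\Phi\sim\phi(s)M_e^{1/3}$.

In particular, $v\sim r^2/S\gg1/M$. Hoeffding's bound gives $\varepsilon_0\le\exp[-r^2/(2v+2/M)]$. Since $\bar\chi\to r$ in probability, we also have $\varepsilon_0\ge\frac12\mathbb P(\sqrt vZ\le-r-o(1))$. Hence $-\log\varepsilon_0\sim S/2$. As $L=O(M)$, the main result applies and gives $\varepsilon^*\sim\varepsilon_0$. ∎

The value of $\phi(0)$ quoted in the main text follows from the substitution $p^3=4y$.

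*Proof of Theorem 1(c).* Near $(s,p)=(3,1)$, introduce the analytic coordinates
$$\eta=4\Big(\frac{s^3}{27}-1\Big),\qquad y=\Big(p-\frac s3\Big)\sqrt{\frac{4s}3-p}.$$
Direct expansion gives
$$4-p(p-s)^2=y^2-\eta,\qquad1-sp^2+2p^3=-\frac\eta4+\Big(p-\frac s3\Big)^2\Big(2p+\frac s3\Big).$$
Fix a small $y_0>0$. Outside the neighbourhood $|y|\le y_0$ of $p=1$, the integral (7) runs over two intervals with analytic endpoints. Its only singular points there are $p=0$ and a simple zero of the bracket near $p=4$. Rescaling the two intervals to $[0,1]$ shows that this part is analytic in $s$.

The remaining part is $\frac1{6\pi}\int_{-y_0}^{y_0}(y^2-\eta)_+^{3/2}k(y,\eta)\,dy$ with $k$ analytic, and we may replace $k$ by its even part in $y$. This is an analytic function of $(y^2,\eta)$ that vanishes at the origin and has linear term $(y^2-\eta/4)/\sqrt3$. It can therefore be written as
$$k_0(\eta)+k_1(\eta)(y^2-\eta)+k_2(y,\eta)(y^2-\eta)^2,$$
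with analytic coefficients satisfying $k_0=\frac{3\eta}{4\sqrt3}+O(\eta^2)$ and $k_1=\frac1{\sqrt3}+O(\eta)$.

The last term contributes a $C^3$ function of $\eta$, since $(y^2-\eta)_+^{7/2}$ is $C^3$. For the other two, elementary integration gives, for both signs of $\eta$ and up to functions analytic at $0$,
$$\int_{-y_0}^{y_0}(y^2-\eta)_+^{3/2}dy=-\frac38\eta^2\log|\eta|,\qquad\int_{-y_0}^{y_0}(y^2-\eta)_+^{5/2}dy=\frac5{16}\eta^3\log|\eta|.$$
Up to a $C^3$ function, $\phi$ therefore equals
$$\frac1{6\sqrt3\,\pi}\Big(\frac5{16}-\frac9{32}\Big)\eta^3\log|\eta|.$$
Substituting $\eta=4(s-3)+O((s-3)^2)$ proves the claim. ∎

*Proof of Proposition 2.* Here $A\to\alpha$, $M\zeta=(1-r^2)/r^2$ and $MB\to\alpha(1-r^2)^2/r^4$. We divide the support into two parts.

Where $|u|>B^{1/4}$, equation (S11) gives $|1+u|^2\to\alpha<1$ uniformly. On this part, $P$ stays in a compact subset of $(0,\infty)$ and $g$ is bounded. By (S12) and the substitution $y=1/P$, its mass tends to the Marchenko–Pastur integral
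$$\int_0^\infty\frac{[4y-(y+1-\alpha)^2]_+^{1/2}}{2\pi y}\,dy=\alpha.$$

The other part thus has mass $1-\alpha+o(1)$. There (S11) gives $B/|u|^2\to1-\alpha$, so that $1/g\sim B/(1-\alpha)+\zeta$ uniformly. Consequently
$$\frac1S\sim\frac B{(1-\alpha)^2}+\frac\zeta{1-\alpha},\qquad Mv=Mr^2\Big(\frac1S-\zeta\Big)\to V.$$

Now $\varepsilon_0$ is the probability that a sum of $M$ independent copies of $\chi+\sqrt{Mv}\,Z$ is nonpositive, where $\chi$ is a sign of mean $r$. This probability is monotone in $v$, and $\mathbb Ee^{-h\chi}=\cosh h-r\sinh h$. Cramér's theorem gives the stated rate for $\varepsilon_0$. The rate is positive and $L=O(M)$, so the main result transfers it to $\varepsilon^*$. ∎

## References

[1] E. Agliari, P. Duarte Mourão, A. Fachechi and P. Vivo, *Spectral criteria for generalization in unsupervised Hebbian nets*, arXiv:2606.04651.

[2] J. F. Fontanari, J. Phys. France **51** (1990) 2421.

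[3] E. Agliari, F. Alemanno, A. Barra and G. De Marzo, Neural Netw. **148** (2022) 232.

[4] V. S. Dotsenko, N. D. Yarunin and E. A. Dorotheyev, J. Phys. A **24** (1991) 2419.

[5] A. Fachechi, E. Agliari and A. Barra, Neural Netw. **112** (2019) 24.

[6] E. Agliari, F. Alemanno, M. Aquaro and A. Fachechi, *Regularization, early-stopping and dreaming*, arXiv:2308.01421.

[7] E. Agliari, A. Fachechi and D. Luongo, *A spectral approach to Hebbian-like neural networks*, arXiv:2401.16114.

[8] M. Stojnic, *Capacity of the Hopfield-Hebbian dynamics with correlated patterns*, arXiv:2610.38437; *Capacity of dreaming Hopfield dynamics – an RDT view*, arXiv:2612.07754.

[9] Z. Burda, A. Görlich, A. Jarosz and J. Jurkiewicz, Physica A **343** (2004) 295.

[10] D. Voiculescu, Commun. Math. Phys. **155** (1993) 71.

[11] R. Dudeja, S. Liu and J. Ma, *Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise*, arXiv:2405.18081.

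[12] O. Ledoit and S. Péché, Probab. Theory Relat. Fields **151** (2011) 233.

[13] J. Komlós and R. Paturi, Neural Netw. **1** (1988) 239.

[14] F. Pourkamali, J. Barbier and N. Macris, *Matrix inference in growing rank regimes*, arXiv:2306.01412.

[15] Z. Bai and W. Zhou, Statist. Sinica **18** (2008) 425.

[16] J. W. Silverstein and Z. Bai, J. Multivariate Anal. **54** (1995) 175.

[17] N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu, Proc. Natl. Acad. Sci. USA **110** (2013) 14557.

[18] M. Talagrand, Publ. Math. IHÉS **81** (1995) 73; for vector-valued coordinates, M. W. Meckes, J. Funct. Anal. **211** (2004) 508.
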